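# Composite projection algorithms with delays for the constrained multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the composite projection algorithm for the constrained multiple-sets split feasibility problem in Hilbert spaces when the projections onto the individual sets are computed at outdated iterates. We assume that the delays are bounded, that the proximity function attains its minimum on the constraint set, and that the regularization weights tend to zero and have a divergent sum. Strong convergence is proved under an explicit bound on the step size $\gamma$. Without delays the bound is the classical $\gamma L<2$, where $L$ is the usual Lipschitz constant of the gradient of the proximity function. For arbitrary delays bounded by $D\ge1$, it is strictly less restrictive than the standard requirement $\gamma L<2/(2D+1)$. For a common fixed delay $\tau$ it reads $\gamma L<2\sin\frac{\pi}{4\tau+2}$, and it is then also necessary for convergence on all problems with all such weights.

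## 1 Introduction

Consider real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, and nonempty closed convex sets $\Omega,C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$. The constrained multiple-sets split feasibility problem asks for

$$x\in\Omega\cap\bigcap_{i=1}^N C_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^M Q_j. \tag{1.1}$$

The case of one set in each space goes back to Censor and Elfving [2] and is solved by Byrne's CQ algorithm [3]. The multiple-sets model comes from [4].

Let $g$ be the proximity function of (1.1) and $L$ the Lipschitz constant of $\nabla g$ given in Section 2.2. Our starting point is the iteration

$$y_n=P_\Omega(x_n-\xi_nFx_n),\qquad x_{n+1}=P_\Omega(y_n-\gamma\nabla g(y_n)) \tag{1.2}$$

of [1]. There $F=B-\sigma f$, where $B$ is strongly positive with coefficient $\alpha$, $f$ is a $\rho$-contraction, and $0<\sigma\rho<\alpha$. By [1, Theorem 3.6], the iteration converges strongly if (1.1) is solvable, $\gamma L<2$, $\xi_n\to0$ and $\sum\xi_n=\infty$. Related methods handle general strongly monotone operators and general convex minimization [5, 6, 7], and accelerated strongly convergent methods were obtained recently in [8, 9].

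Each step of (1.2) must wait for all $N+M$ projections. If they are computed on separate processors, or are stored and reused, the terms of $\nabla g$ arrive with delays. For gradient projection with delays at most $D$, the best general step size condition known to us is

$$\gamma L<\frac{2}{2D+1}; \tag{1.3}$$

see Tseng and Yun [10] and Sun, Sun, Li and Liao [11]. Other methods avoid delay-dependent steps by changing the iteration [12, 13]. We keep the iteration (1.2).

We extend [1, Theorem 3.6] to bounded delays, with no further hypothesis on $\xi_n$, under the step size condition (3.2) below. This condition has three features.

- It is strictly weaker than (1.3) for every $D\ge1$, however the delays vary.
- It involves a weighted mean over the sets, rather than the largest delay.
- For a common fixed delay $\tau$ it becomes $\gamma L<2\sin\frac\pi{4\tau+2}$, which is exact. This enlarges (1.3) by the factor $3/2$ for $\tau=1$, and by a factor tending to $\pi/2$ as $\tau\to\infty$.

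For unequal or varying delays we claim only sufficiency.

For scalar linear difference equations, the threshold $2\sin\frac\pi{4\tau+2}$ is due to Levin and May [14], and its weighted form for several fixed delays is due to Kipnis and Komissarova [15]. We show that these conditions remain sufficient for nonlinear, constrained problems in any dimension. The proof uses multipliers of Zames–Falb type [16, 17], Willems' required supply [18], and the comparison of a varying delay with the mean of its two extremes [19]. The new ingredient is the construction in Lemma 3.3, in which one multiplier for the constraint gives the sharp constant for all fixed delays at once.

## 2 Preliminaries

### 2.1 Concepts

The metric projection $P_\Omega$ is nonexpansive and satisfies

$$\langle x-P_\Omega x,\;z-P_\Omega x\rangle\le0\qquad(x\in H_1,\ z\in\Omega). \tag{2.1}$$

Throughout, $F:H_1\to H_1$ is Lipschitz continuous and $\eta$-strongly monotone with $\eta>0$, that is, $\langle Fx-Fz,x-z\rangle\ge\eta\|x-z\|^2$.

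For a sequence $x=(x_n)_{n\in\mathbb Z}$ in $H_1$, put $\Delta x_n=x_n-x_{n-1}$. The norm and inner product of $\ell^2(\mathbb Z;H_1)$ are written $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$. We call $x$ a *path from* $z$ if $x_n=z$ for all sufficiently negative $n$, and a *loop at* $z$ if $x_n=z$ for all but finitely many $n$. For a loop we put $\hat x(\theta)=\sum_n(x_n-z)e^{-in\theta}$, in the complexification of $H_1$.

A *multiplier* is a function

$$\Pi(\theta)=\sum_{k\ne0}h_k(1-e^{-ik\theta}),\qquad h_k\ge0,\quad\sum h_k<\infty.$$

It acts on loops by $(\Pi x)_n=\sum_kh_k(x_n-x_{n-k})$. The sequence $\Pi x$ is absolutely summable, has sum zero, and has Fourier transform $\Pi\hat x$.

Let $\Pi$ be continuous on $[0,\pi]$, with $\Pi(0)=0$ and $\Pi(\pi)$ real, and extend it by $\Pi(-\theta)=\overline{\Pi(\theta)}$. It is a multiplier provided that the numbers

$$h_k=-\frac1\pi\operatorname{Re}\int_0^\pi\Pi(\theta)e^{ik\theta}\,d\theta\qquad(k\neq0) \tag{2.2}$$

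are nonnegative and summable.

### 2.2 Mathematical model

Given positive weights $\alpha_i,\beta_j$, set

$$g_i(x)=\frac{\alpha_i}2\|x-P_{C_i}x\|^2,\qquad g_{N+j}(x)=\frac{\beta_j}2\|Ax-P_{Q_j}Ax\|^2.$$

These functions are convex. Their gradients $\alpha_i(I-P_{C_i})$ and $\beta_jA^*(I-P_{Q_j})A$ have Lipschitz constants $L_i=\alpha_i$ and $L_{N+j}=\beta_j\|A\|^2$. From now on, sums over $i$ run from $1$ to $N+M$. Put

$$g=\sum_ig_i,\qquad L=\sum_iL_i,\qquad g^*=\inf_\Omega g,\qquad S=\{x\in\Omega:g(x)=g^*\}.$$

We assume $S\ne\emptyset$. If (1.1) is solvable, then $S$ is its solution set. Since $S$ is closed and convex, there is exactly one point

$$x^*\in S\quad\text{with}\quad\langle Fx^*,x-x^*\rangle\ge0\quad\text{for all }x\in S. \tag{2.3}$$

Like every point of $S$, it satisfies $x^*=P_\Omega(x^*-\gamma\nabla g(x^*))$ for all $\gamma>0$.

### 2.3 Known lemmas

**Lemma 2.1** [20] *If $\varphi:H_1\to\mathbb R$ is convex and $\nabla\varphi$ is $\ell$-Lipschitz with $\ell>0$, then*

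$$\frac1{2\ell}\|\nabla\varphi(z)-\nabla\varphi(x)\|^2\le\varphi(z)-\varphi(x)-\langle\nabla\varphi(x),z-x\rangle\le\frac\ell2\|z-x\|^2.$$

Together with (2.1), this gives the usual descent estimate

$$\Big(\frac1\gamma-\frac L2\Big)\|v-P_\Omega(v-\gamma\nabla g(v))\|^2\le g(v)-g^*\qquad(v\in\Omega). \tag{2.4}$$

**Lemma 2.2** [14] *Let $\tau\ge0$ be an integer and $\chi>0$. All roots of $z^{\tau+1}-z^\tau+\chi$ lie in the open unit disc if and only if $\chi<2\sin\frac\pi{4\tau+2}$.*

**Lemma 2.3** (Opial; see [20]) *If $\|x_n-z\|$ converges for every $z\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

## 3 Main results

Let the $i$th gradient have the integer delay $d_i(n)$ at step $n$, where

$$0\le a_i\le d_i(n)\le b_i\le D$$

for integers $a_i,b_i,D$. For integers $\tau\ge0$ and $0\le a\le b$, define

$$c_\tau=\frac1{2\sin\frac\pi{4\tau+2}},\qquad\omega(a,b)=\frac{c_a+c_b}2+\frac35(b-a).$$

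**Algorithm 3.1** Choose $x_0,y_{-1},\dots,y_{-D}\in H_1$ and $\{\xi_n\}\subset(0,1)$. For $n\ge0$, compute

$$y_n=P_\Omega(x_n-\xi_nFx_n),\qquad x_{n+1}=P_\Omega\Big(y_n-\gamma\sum_i\nabla g_i(y_{n-d_i(n)})\Big). \tag{3.1}$$

Our condition on the step size $\gamma>0$ is

$$\Lambda:=\gamma\sum_iL_i\,\omega(a_i,b_i)<1. \tag{3.2}$$

Since $\omega\ge c_0=\frac12$, it implies $\gamma L<2$, and the two conditions coincide when $D=0$. The inequality $\sin t\ge3t/\pi$ on $[0,\pi/6]$ gives $c_\tau\le\frac12+\frac23\tau$. Hence

$$\omega(a,b)\le\tfrac12+\tfrac{14}{15}b-\tfrac4{15}a,$$

so (3.2) is strictly weaker than (1.3) whenever $D\ge1$.

Put $d_i(n)=a_i$ for $n<0$. For any sequence $y=(y_n)_{n\in\mathbb Z}$ in $H_1$, define

$$X_{n+1}(y)=P_\Omega\Big(y_n-\gamma\sum_i\nabla g_i(y_{n-d_i(n)})\Big),\qquad e_n(y)=y_n-X_n(y).$$

The point $X_{n+1}(y)$ depends only on $y_{n-D},\dots,y_n$. We call $e_n(y)$ the *defect* of $y$ at $n$.

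Lemma 2.1 gives $\langle\nabla g_i(v),z-x\rangle\le g_i(z)-g_i(x)+\frac{L_i}2\|x-v\|^2$. Combining this with (2.1), we obtain, for $z\in S$ and $X_{n+1}=X_{n+1}(y)$,

$$\|X_{n+1}-z\|^2\le\|y_n-z\|^2-2\gamma\big(g(X_{n+1})-g^*\big)+\gamma\sum_iL_i\|X_{n+1}-y_{n-d_i(n)}\|^2. \tag{3.3}$$

The proof in [1] rests on the averagedness of $I-\gamma\nabla g$. The following estimate takes its place.

**Fact 3.2** *Assume (3.2) and let $K=36/(1-\Lambda)^2$. For every path $y$ from $x^*$ and every $k\in\mathbb Z$,*

$$\sum_{n\le k}\|\Delta y_n\|^2\le K\sum_{n\le k}\|e_n(y)\|^2.$$

Its proof requires two lemmas about the function

$$\Pi(\theta)=\pi-(\pi-|\theta|)\frac{1+e^{-i\theta}}2\qquad(|\theta|\le\pi).$$

This is a multiplier, because $\Pi(0)=0$ and $\pi-|\theta|$ has nonnegative summable Fourier coefficients. Writing $s=\sin\frac\theta2$, we have

$$\Pi(\theta)=e^{-i\theta/2}\big(\theta\cos\tfrac\theta2+i\pi s\big)\qquad(0\le\theta\le\pi).$$

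Now $1-e^{-i\theta}=2is\,e^{-i\theta/2}$, $\theta\cos\frac\theta2\le2s$, and $\frac12\sqrt{4+\pi^2}<\frac{3\pi}5$. By Parseval's identity, every loop $x$ therefore satisfies

$$\langle\Delta x,\Pi x\rangle_2=\frac\pi2\|\Delta x\|_2^2,\qquad\|\Pi x\|_2\le\frac{3\pi}5\|\Delta x\|_2. \tag{3.4}$$

**Lemma 3.3** *For every integer $\tau\ge0$ there is a multiplier $\Pi_\tau$ such that*

$$\big|\Pi_\tau(\theta)-e^{i(\tau+1)\theta}\Pi(\theta)\big|^2\le2\pi c_\tau\,|1-e^{-i\theta}|^2\operatorname{Re}\Pi_\tau(\theta)\qquad(|\theta|\le\pi). \tag{3.5}$$

*Proof* By conjugation and continuity, it suffices to check (3.5) for $0<\theta\le\pi$. For $\tau=0$ take $\Pi_0=\Pi$. Then (3.5) reduces to $|\Pi|^2\le\pi\operatorname{Re}\Pi$, which holds because $\operatorname{Re}\Pi=\theta\cos^2\frac\theta2+\pi s^2$.

Let $\tau\ge1$. Put $\theta_0=\pi/(2\tau+1)\le\pi/3$ and $\lambda=\frac\pi2-1$. On $[0,\pi]$ define

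$$T(\theta)=\max\Big\{0,\min\Big\{\theta,\frac{\theta_0-\theta}{30}\Big\}\Big\},\qquad\Pi_\tau(\theta)=\pi s+i\theta\cos\tfrac\theta2-\lambda(1-i)T(\theta).$$

*Step 1: $\Pi_\tau$ is a multiplier.* We have $\Pi_\tau(0)=0$ and $\Pi_\tau(\pi)=\pi$. Formula (2.2) gives $h_k=h_k'+h_k''$, where

$$h_k'=\frac2{4k^2-1}+\frac{(-1)^{k+1}16k}{\pi(4k^2-1)^2},\qquad h_k''=\frac\lambda\pi\int_0^{\theta_0}T(\theta)(\cos k\theta+\sin k\theta)\,d\theta.$$

From

$$h_k'\ge\frac1{2k^2}\Big(1-\frac{8|k|}{\pi(4k^2-1)}\Big)$$

we get $h_k'\ge0.006$ for $1\le|k|\le7$, and $h_k'\ge0.46/k^2$ for $|k|\ge8$.

Since $\int T=\theta_0^2/62$, we have $|h_k''|\le\sqrt2\,\lambda\theta_0^2/(62\pi)<0.005$. With $\phi(\theta)=\cos k\theta+\sin k\theta$, integration by parts also gives

$$|h_k''|=\frac\lambda{\pi k^2}\Big|\frac{31}{30}\phi\Big(\frac{\theta_0}{31}\Big)-1-\frac1{30}\phi(\theta_0)\Big|\le\frac\lambda{\pi k^2}\Big(1+\frac{16\sqrt2}{15}\Big)<\frac{0.456}{k^2}.$$

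Thus all $h_k$ are positive, and they are summable.

*Step 2: reduction of (3.5).* Introduce

$$t=\frac\theta{\theta_0},\quad\psi=\frac{\pi t}2,\quad q=\frac\theta2\cot\frac\theta2\in[0,1],\quad p=\frac{2q}\pi,\quad r=\frac s{\sin(\theta_0/2)},\quad w=\frac{\lambda T(\theta)}{\pi s}.$$

After division by $2\pi^2s^2$, inequality (3.5) becomes $E\le0$, where

$$E=\tfrac12\big|1-w+i(p+w)-e^{i\psi}(p+i)\big|^2-2r(1-w). \tag{3.6}$$

Put $\zeta=t-1$ and $v=\pi\zeta/4$. Expanding (3.6) yields $E=2E_0+w(w-\Gamma)$, with

$$E_0=(\cos v+p\sin v)^2-r=1-r+p\sin2v-(1-p^2)\sin^2v,$$

$$\Gamma=(1-p)(1+\cos\psi)+(1+p)\sin\psi-2r.$$

Note that $1-p^2>0.59$ and $2pv=q\zeta$. Concavity of the sine gives $\sin(\theta_0/2)\le s(1-q\zeta/t)$, and so

$$r-1\ge\frac{q\zeta}{1+(1-q)\zeta}=q\zeta-\frac{q(1-q)\zeta^2}{1+(1-q)\zeta}. \tag{3.7}$$

When $t\le1$ we have $\theta\le\pi t/3$, and then

$$1-q\le\frac{t^2}{10},\qquad\frac{3\theta}2\le\pi s\le\frac{\pi\theta}2,\qquad t\le r\le\sin\psi. \tag{3.8}$$

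The first bound holds because $(1-\beta\cot\beta)/\beta^2$ increases with $\beta$ and $1-\frac\pi6\cot\frac\pi6<0.1$. The last holds because $\sin(t\beta)/\sin\beta$ is nondecreasing on $(0,\pi/2]$.

*Step 3: proof that $E\le0$.* We distinguish four ranges of $t$.

(a) Let $t\ge2$. Then $w=0$, and (3.7) gives $r-1\ge q/(2-q)\ge q/2\ge p^2$. Hence $E_0\le1+p^2-r\le0$.

(b) Let $1\le t\le2$. Again $w=0$. We have $r-1\ge q\zeta-\zeta^2/4$, $p\sin2v\le q\zeta$ and $\sin^2v\ge\zeta^2/2$. Hence $E_0\le(0.25-0.295)\zeta^2\le0$.

(c) Let $\frac13\le t\le1$. Now (3.7) gives $r-1\ge q\zeta-(1-q)\zeta^2$. Also $p\sin2v\le q\zeta+\frac{\pi^2}{24}|\zeta|^3$ and $|\sin v|\ge\frac34|\zeta|$. Therefore

$$E_0\le\zeta^2\big(0.1\,t^2+0.42(1-t)-0.33\big)\le0.$$

By (3.8),

$$\Gamma\ge(1-p)(1+\cos\psi-\sin\psi)\ge(1-p)\cos\psi\ge0.36|\zeta|,$$

while $0\le w\le\lambda|\zeta|/(45t)\le0.04|\zeta|$. So $w(w-\Gamma)\le0$.

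(d) Let $0<t\le\frac13$ and put $u=1-p-w$. Taylor's formula gives $\pi s-\theta\cos\frac\theta2\ge\lambda\theta$, so $u\ge0$. In terms of $u$, (3.6) reads

$$E=u^2+u\big[(1+p)\sin\psi-2r-(1-p)(1-\cos\psi)\big]+(1+p^2)(1-\cos\psi)-2rp.$$

By (3.8), $0.629\le p\le2/\pi$ and $r\ge t$. The square bracket is thus at most $\lambda t$, and

$$E\le u^2+0.58\,ut+1.74\,t^2-1.25\,t.$$

If $t\le\frac1{31}$, then $w\ge1-2/\pi$, and so $u\le t^2/10$. If $t\ge\frac1{31}$, then $w\ge0.012(1/t-1)$, and so $0\le u\le0.383-0.012/t$. In the latter case, maximizing over $t$ gives

$$\frac{u^2}t\le\frac{4(0.383)^3}{27(0.012)}<0.7.$$

In both cases $u\le0.35$ and $u^2\le0.7t$. Consequently

$$E\le\min\{0.7t,\ 0.1225\}-1.047\,t+1.74\,t^2.$$

For $t\le0.18$, the first entry of the minimum gives $E<0$. On $[0.18,\frac13]$, the second entry gives a convex quadratic that is negative at both endpoints. ∎

**Lemma 3.4** *Let $\varphi:H_1\to\mathbb R$ be convex with $\ell$-Lipschitz gradient, let $x$ be a loop, and let $d(n)\in\{a,\dots,b\}$ for all $n$, where $0\le a\le b$. Then*

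$$\sum_n\big\langle\nabla\varphi(x_{n-d(n)}),(\Pi x)_{n+1}\big\rangle\ge-\frac\pi2\,\ell\,\omega(a,b)\,\|\Delta x\|_2^2.$$

*Proof* Since $\Pi x$ has sum zero, subtracting a linear function from $\varphi$ does not change the left side. We may thus assume that $G_n=\nabla\varphi(x_n)$ is finitely supported. The case $\ell=0$ is then trivial, and otherwise we scale to $\ell=1$. By Lemma 2.1,

$$\langle G_n,x_n-x_{n-k}\rangle\ge\varphi(x_n)-\varphi(x_{n-k})+\tfrac12\|G_n-G_{n-k}\|^2.$$

On summing over $n$, the function values cancel and the last terms add up to $\sum_n\langle G_n,G_n-G_{n-k}\rangle$. Weighting by the coefficients of $\Pi_\tau$ gives $\langle G,\Pi_\tau x\rangle_2\ge\langle G,\Pi_\tau G\rangle_2$. Parseval's identity, (3.5) and completion of the square now yield

$$\begin{aligned}\sum_n\langle G_{n-\tau},(\Pi x)_{n+1}\rangle&\ge\frac1{2\pi}\int_{-\pi}^\pi\Big(\operatorname{Re}\Pi_\tau\,\|\hat G\|^2-\big|\Pi_\tau-e^{i(\tau+1)\theta}\Pi\big|\,\|\hat G\|\,\|\hat x\|\Big)d\theta\\&\ge-\frac1{2\pi}\int_{-\pi}^\pi\frac{\pi c_\tau}2|1-e^{-i\theta}|^2\|\hat x\|^2\,d\theta=-\frac\pi2c_\tau\|\Delta x\|_2^2.\end{aligned}$$

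Average this over $\tau=a$ and $\tau=b$. The remaining difference satisfies

$$\big\|G_{n-d(n)}-\tfrac12(G_{n-a}+G_{n-b})\big\|\le\frac12\sum_{j=a}^{b-1}\|\Delta x_{n-j}\|,$$

so its $\ell^2$ norm is at most $\frac{b-a}2\|\Delta x\|_2$. By (3.4), its contribution is at least $-\frac\pi2\cdot\frac35(b-a)\|\Delta x\|_2^2$. ∎

*Proof of Fact 3.2* *Step 1: loops.* Let $y$ be a loop at $x^*$, and write $x_n=X_n(y)$ and $e_n=e_n(y)$. Then $x$ is a loop at $x^*$ contained in $\Omega$. By (2.1), the vectors

$$\nu_{n+1}=y_n-\gamma\sum_i\nabla g_i(y_{n-d_i(n)})-x_{n+1}$$

satisfy $\langle\nu_{n+1},(\Pi x)_{n+1}\rangle\ge0$. We can write

$$\nu_{n+1}=-\Delta x_{n+1}-\gamma\sum_i\nabla g_i(x_{n-d_i(n)})+\varepsilon_n,\qquad\|\varepsilon_n\|\le\|e_n\|+\gamma\sum_iL_i\sum_{j=a_i}^{b_i}\|e_{n-j}\|.$$

Since $b_i-a_i+1\le2\omega(a_i,b_i)$, we have $\|\varepsilon\|_2\le3\|e\|_2$. Summing over $n$ and using (3.4) and Lemma 3.4, we obtain

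$$\frac\pi2(1-\Lambda)\|\Delta x\|_2^2\le\frac{9\pi}5\|e\|_2\|\Delta x\|_2.$$

Since $\|\Delta y\|_2\le\|\Delta x\|_2+2\|e\|_2$, it follows that

$$\|\Delta y\|_2^2\le K\|e(y)\|_2^2\qquad\text{for every loop }y\text{ at }x^*. \tag{3.9}$$

*Step 2: continuation of a path.* Let $y$ be a path from $x^*$, and fix $k$. Intersect $\Omega$ with a closed ball containing $x^*$ and the finitely many distinct points $X_n(y)$, $n\le k$. This leaves these points unchanged, and $x^*$ still minimizes $g$. Moreover, (2.4), (3.3) with $z=x^*$, and (3.9) remain valid for the smaller set, with the same $K$. We may therefore assume that $\Omega$ is bounded.

Redefine $y_n$ for $n>k$ recursively by $y_n=X_n(y)$. The resulting sequence is bounded, and its defects vanish after time $k$.

For $l>k$, form a loop by replacing every $y_n$ with $n>l$ by $x^*$. This creates at most $D+1$ new defects, all bounded independently of $l$. Thus (3.9) gives $\sum_n\|\Delta y_n\|^2<\infty$. In particular $\Delta y_n\to0$, and (3.3) then gives $g(y_n)\to g^*$.

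*Step 3: closing the path with small defects.* For $l>k$ and an integer $J\ge1$, define the loop

$$y_n'=y_n\quad(n\le l),\qquad y_{l+j}'=y_l+\min\{j/J,1\}(x^*-y_l)\quad(j\ge0).$$

For $n\ge l$, convexity gives $y_n'\in\Omega$ and $g(y_n')\le g(y_l)$. For these $n$ we also have

$$\|e_{n+1}(y')\|\le\|\Delta y_{n+1}'\|+\|y_n'-P_\Omega(y_n'-\gamma\nabla g(y_n'))\|+\gamma L\sum_{j=0}^{D-1}\|\Delta y_{n-j}'\|.$$

The middle term vanishes for $n\ge l+J$. By (2.4), there is $K_0$, independent of $l$ and $J$, such that

$$\sum_{n>l}\|e_n(y')\|^2\le K_0\Big(\sum_{j=0}^{D-1}\|\Delta y_{l-j}\|^2+\frac{\|y_l-x^*\|^2}J+J\big(g(y_l)-g^*\big)\Big).$$

The right side becomes arbitrarily small if we choose first $J$ and then $l$ large. Applying (3.9) to $y'$ proves the claim. ∎

We can now prove the convergence theorem.

**Theorem 3.5** *Let $S\ne\emptyset$, and let $F$ be Lipschitz continuous and strongly monotone. Suppose that $a_i\le d_i(n)\le b_i$ for all $i$ and $n$, that (3.2) holds, and that*

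(i) $\xi_n\to0$,

(ii) $\sum_n\xi_n=\infty$.

*Then the sequences $\{x_n\}$ and $\{y_n\}$ generated by (3.1) converge strongly to the solution $x^*$ of (2.3).*

*Proof* Below, $K_1,\dots,K_4$ are positive constants independent of $n$. For $n\ge1$ we have $x_n\in\Omega$, so $e_n=y_n-x_n$ satisfies $\|e_n\|\le\xi_n\|Fx_n\|$. For $n\ge0$ define

$$U_n=\inf_z\sum_{j\le n}\big(K\|e_j(z)\|^2-\|\Delta z_j\|^2\big),$$

where $z$ ranges over the paths from $x^*$ with $z_j=y_j$ for $n-D\le j\le n$. Then

$$0\le U_n\le K_1\sum_{j=0}^D\|y_{n-j}-x^*\|^2,\qquad U_{n+1}\le U_n+K\|e_{n+1}\|^2-\|\Delta y_{n+1}\|^2. \tag{3.10}$$

The lower bound is Fact 3.2. For the upper bound, take $z_j=x^*$ for $j<n-D$ and use Lipschitz continuity. For the last inequality, continue any path admissible for $U_n$ by $z_{n+1}=y_{n+1}$.

Put

$$R_n=\sum_{j=0}^D\|\Delta y_{n-j}\|^2,\qquad W_n=(D+1)U_n+\sum_{j=0}^{D-1}(D-j)\|\Delta y_{n-j}\|^2.$$

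For $n\ge1$, (3.10), (3.3) and the nonexpansivity of $P_\Omega$ give, respectively,

$$\begin{aligned}W_n&\le W_{n-1}+(D+1)K\|e_n\|^2-R_n,\\ \|x_n-x^*\|^2&\le\|y_{n-1}-x^*\|^2-2\gamma(g(x_n)-g^*)+K_2(\|e_n\|^2+R_n),\\ \|y_n-x^*\|^2&\le\|x_n-x^*\|^2-2\xi_n\langle Fx_n,x_n-x^*\rangle+\xi_n^2\|Fx_n\|^2.\end{aligned}$$

Hence $V_n=\|y_n-x^*\|^2+(K_2+1)W_n$ satisfies

$$V_n\le V_{n-1}-R_n-2\gamma(g(x_n)-g^*)-2\xi_n\langle Fx_n,x_n-x^*\rangle+K_3\xi_n^2\|Fx_n\|^2. \tag{3.11}$$

By (3.10), the bound on $e_n$ and the Lipschitz continuity of $F$, we also have

$$\|y_n-x^*\|^2\le V_n\le K_4\big(\|x_n-x^*\|^2+R_n+\xi_n^2\big). \tag{3.12}$$

Fix $\epsilon>0$. We claim that there is $m>0$ such that

$$-\langle Fx^*,x-x^*\rangle\le\epsilon+\frac\eta4\|x-x^*\|^2+m\,(g(x)-g^*)\qquad(x\in\Omega). \tag{3.13}$$

Otherwise, for each positive integer $m$ some $z_m\in\Omega$ violates (3.13). The quadratic term forces $\{z_m\}$ to be bounded, and then $g(z_m)\to g^*$. A weak cluster point $z$ lies in $S$ and satisfies $\langle Fx^*,z-x^*\rangle\le-\epsilon$. This contradicts (2.3).

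Strong monotonicity and (3.13) yield

$$-2\langle Fx_n,x_n-x^*\rangle\le-\tfrac32\eta\|x_n-x^*\|^2+2\epsilon+2m(g(x_n)-g^*).$$

Insert this in (3.11). Since $\xi_n\to0$ and $\|Fx_n\|^2$ is at most a constant times $1+\|x_n-x^*\|^2$, we obtain for all large $n$

$$\begin{aligned}V_n&\le V_{n-1}-R_n-\eta\xi_n\|x_n-x^*\|^2+3\epsilon\xi_n\\&\le V_{n-1}-\eta\xi_n\big(\|x_n-x^*\|^2+R_n+\xi_n^2\big)+4\epsilon\xi_n.\end{aligned}$$

Let $\mu=\eta/K_4$, which does not depend on $\epsilon$. By (3.12),

$$(1+\mu\xi_n)\Big(V_n-\frac{4\epsilon}\mu\Big)\le V_{n-1}-\frac{4\epsilon}\mu.$$

Condition (ii) gives $\prod(1+\mu\xi_n)=\infty$, so $\limsup V_n\le4\epsilon/\mu$. As $\epsilon$ is arbitrary, $y_n\to x^*$. Finally, (3.1) gives $x_{n+1}\to P_\Omega(x^*-\gamma\nabla g(x^*))=x^*$. ∎

If all delays equal $\tau$, then (3.2) reads $\gamma L<2\sin\frac\pi{4\tau+2}$. This range cannot be enlarged, even by its endpoint.

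**Proposition 3.6** *Let all delays equal $\tau\ge0$, and let $\gamma L\ge2\sin\frac\pi{4\tau+2}$. Take $H_1=H_2=\Omega=\mathbb R$, $C_i=Q_j=\{0\}$ and $Fx=x-1$. For any starting data there are weights $\xi_n\in(0,1)$ satisfying (i) and (ii) for which $\{x_n\}$ does not converge to $x^*=0$.*

*Proof* With $\chi=\gamma L$, the iteration is $y_n=x_n+\xi_n(1-x_n)$, $x_{n+1}=y_n-\chi y_{n-\tau}$. By Lemma 2.2, the equation $z^\tau(1-z)=\chi$ has a root with $|z|\ge1$. Direct substitution shows that

$$w_n=y_n-\chi\sum_{j=1}^\tau z^{j-\tau-1}y_{n-j}\qquad\text{satisfies}\qquad w_n=zw_{n-1}+\xi_n(1-x_n).$$

Suppose that $|z|=1$. Conjugating the equation for $z$ gives $z^{2\tau+1}=-1$. Let $\xi_n=(n+2)^{-1}$ when $4\tau+2$ divides $n$, and $\xi_n=(n+2)^{-2}$ otherwise. If $x_n\to0$, then $w_n\to0$, whereas the real part of

$$z^{-n}w_n=w_0+\sum_{k=1}^nz^{-k}\xi_k(1-x_k)$$

tends to infinity. This is a contradiction.

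Suppose that $|z|>1$, and let $0<\delta<1$. We claim that any list $\xi_0,\dots,\xi_k$ can be continued by finitely many weights in $(0,\delta)$ so that $|x_n|>\frac12$ for some $n>k$. If $x_{k+1}=1$, there is nothing to prove. Otherwise choose $\xi_{k+1}\in(0,\delta)$ with $w_{k+1}\ne0$. With zero weights afterwards, $w_n$ and hence $x_n$ would be unbounded. By continuity, sufficiently small positive weights also produce a value $|x_n|>\frac12$.

For $j=2,3,\dots$, alternate such a continuation, with $\delta=1/j$, and a block of $j$ weights equal to $1/j$. The resulting weights satisfy (i) and (ii), and $\limsup|x_n|\ge\frac12$. ∎

**Remark 3.7** The threshold for a fixed delay is not valid for varying delays with the same upper bound. In the example above, take $F=I$ and $\gamma L=0.6<2\sin\frac\pi{10}$, and let the common delay repeat the pattern $0,1,2,2$. With zero weights, $x_{4k+4}=-1.04\,x_{4k}$. Thus the iterates are unbounded whenever $x_0\ne0$ and $\sup\xi_n$ is small enough. We do not claim that the coefficient $\frac35$ in $\omega$ is optimal.

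We close with three consequences. The first is Theorem 3.5 for $F=B-\sigma f$, which is $(\alpha-\sigma\rho)$-strongly monotone. Its case $D=0$ is [1, Theorem 3.6].

**Corollary 3.8** *Let $B$ be a bounded linear operator, strongly positive with coefficient $\alpha$. Let $f$ be a $\rho$-contraction with $0<\sigma\rho<\alpha$. Assume that (1.1) is solvable and that (3.2), (i) and (ii) hold. Then (3.1) with $F=B-\sigma f$ converges strongly to the solution $x^*$ of (1.1) that satisfies*

$$\langle\sigma f(x^*)-Bx^*,x-x^*\rangle\le0\qquad(x\in S).$$

The second is the case $F=I$.

**Corollary 3.9** *Assume $S\ne\emptyset$, (3.2), (i) and (ii). Then (3.1) with $y_n=P_\Omega((1-\xi_n)x_n)$ converges strongly to the element of $S$ of minimum norm.*

The third shows that the larger step size range also holds without regularization.

**Corollary 3.10** *Assume $S\ne\emptyset$ and (3.2), and take $\xi_n=0$ in (3.1). Then $\sum_{n\ge1}(g(x_n)-g^*)<\infty$, and $\{x_n\}$ converges weakly to a point of $S$.*

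*Proof* Here $y_n=x_n$ for $n\ge1$. Setting $y_n=x^*$ for $n<-D$ gives a path with finitely many nonzero defects. By Fact 3.2, $\sum\|\Delta y_n\|^2<\infty$, so the last term of (3.3) is summable. Hence $\sum(g(x_n)-g^*)<\infty$, and $\|x_n-z\|$ converges for every $z\in S$. All weak cluster points lie in $S$ by weak lower semicontinuity, and Lemma 2.3 applies. ∎

The proofs of Theorem 3.5 and Corollary 3.10 use only that each $g_i$ is convex with an $L_i$-Lipschitz gradient. Both results therefore hold for every finite sum of such functions that attains its minimum on $\Omega$.
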